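\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\OP}{O_{\P}}
\newcommand{\avg}{\frac{1}{n}\sum_{i=1}^{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{\Pi}}
\newcommand{\np}[1]{\|#1\|_{\Pi}}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
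\numberwithin{equation}{section}

\title{\textbf{A Short Proof of Double Robustness For Reweighted
Two-Way-Fixed-Effects Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the main result of Arkhangelsky, Imbens, Lei, and Luo
on two-way-fixed-effects regression with reshaped inverse propensity weights:
the estimator is consistent under a known assignment mechanism, and in general
its bias is bounded by the product of the errors of the assignment and outcome
models. The proof subtracts the normal equations of an ideal regression from
those of the sample regression. This reduces the problem to the bias and
variance of an ordinary inverse propensity weighted mean, and requires neither
a closed form for the estimator nor a linearization. We allow the same general
treatment patterns, dependence across units, and moment conditions as the
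original analysis. The argument also yields asymptotic linearity, a rate under
cross-fitting, and double robustness for event-study regressions.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two-way fixed effect (TWFE) regression is a standard way to estimate the effect
of a binary treatment $W_{it}$ on an outcome $Y_{it}$ from panel data. When
trends are not parallel or effects are heterogeneous, its coefficient need not
be an average treatment effect \citep[e.g.,][]{dcdh}. \citet*{aill}, henceforth
AILL, repair it by solving
\begin{equation}\label{eq:ripw}
  \min_{\tau,\alpha,\lambda}\ \sum_{i=1}^{n}\sum_{t=1}^{T}
  \bigl(\tY_{it}-\alpha_i-\lambda_t-\tau W_{it}\bigr)^2\,\Theta_i,
  \qquad \Theta_i=\frac{\Pi(W_i)}{\hat\pi_i(W_i)}.
\end{equation}
Here $W_i=(W_{i1},\dots,W_{iT})^\top$ is the treatment path, $\hat\pi_i$ is a
model for its distribution, $\Pi$ is a distribution chosen by the analyst, and
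$\tY_{it}$ is the outcome after an optional regression adjustment. The
minimizing $\tau$ is the reshaped inverse propensity weighted (RIPW) estimator.

The main result of AILL has two parts. Their Theorem 2.1 describes the limit of
the estimator when the assignment mechanism is known. Their Theorem 3.1 shows
that for a suitable $\Pi$ the bias is at most of the order of the product of
the errors of the two models.\footnote{Numbers of AILL's results refer to the
revised version of arXiv:2107.13737, which has the title of the published
article.} The original proof writes the estimator as a ratio of quadratic
expressions in five sample moments, linearizes both expressions, and then
analyzes the constant term of the expansion.

In this paper, we obtain both parts from one inequality. We compare
\eqref{eq:ripw} with the ideal regression that one would run if the mean outcome
of every unit were known on every path. By the normal equations, the distance
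between the two fits is controlled by the error made in estimating the average
ideal residual by inverse propensity weighting. The bias of such an estimate is
an average of weighting errors times residuals, which is already the desired
product. Section \ref{sec:main} states the theorem, and Appendix \ref{app:main}
contains its entire proof.

The inequality holds for any linear specification in the treatment path. In
Section \ref{sec:ext}, which is not needed for the main theorem, we use it to
recover AILL's asymptotic linear expansion, to prove consistency under
cross-fitting without their stability assumption, and to establish the
event-study version of the product bound, which they anticipated but did not
prove.

Our argument is related to several lines of work, although we know of no
earlier proof of AILL's theorems other than theirs. The weights in
\eqref{eq:ripw} have the form of the stabilized weights of \citet{rhb}. The view
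that weighted regression estimates a projection, determined by the numerator of
the weights, is developed by \citet{nvdl}. Double robustness of weighted least
squares in cross sections is discussed by \citet{rslr} and \citet{wooldridge}.
In design-based inference, \citet{middleton} approximates weighted least squares
to first order by a \citet{ht} estimator.

The closest recent papers are \citet{chen} and \citet{handing}. The first
expresses the gap between a regression estimator and an augmented inverse
propensity weighted estimator as a covariance involving the regression
residuals. The second, building on \citet{inr} among others, derives a product
bound for the bias of least squares imputation from the normal equations. Thus
the idea that orthogonality of residuals produces a product bias is not ours.
Likewise, inequality \eqref{eq:key} below is the coercivity argument familiar
from the lemmas of C\'ea and Strang \citep[see][]{ciarlet}. Our contribution is
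to show that these ideas, applied to functions of the treatment path, give
AILL's result in full. The proofs do not invoke any of the cited results.

As for notation, $\|\cdot\|$ is the Euclidean norm, $I(\cdot)$ is an indicator,
and $J=I_T-\one_T\one_T^\top/T$ is the orthogonal projection that removes time
averages. A bar denotes an average over units, as in $\bar u=n^{-1}\sum_i u_i$,
and $\E_\Pi$ is the expectation over a generic path $W\sim\Pi$. For a possibly
random $a_n>0$, the symbol $\OP(a_n)$ stands for $a_n\OP(1)$.

\section{Reshaped IPW Estimator With Known or Unknown Assignment Mechanisms}
\label{sec:main}

\subsection{Causal framework and estimands}

We work in AILL's framework. Unit $i$ is described by
$Z_i=(Y_i(1),Y_i(0),W_i)\in\R^T\times\R^T\times\{0,1\}^T$, and its observed
outcome is $Y_i=Y_i(0)+\diag(W_i)(Y_i(1)-Y_i(0))$. Covariates are held fixed.
Units may be dependent and may have different distributions. Put
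\[
  \pi_i(w)=\P(W_i=w),\qquad \mu_i=\E[Y_i(0)],\qquad
  \btau_i=\E[Y_i(1)-Y_i(0)].
\]
For time weights $\xi\in\R^T$ that sum to one, the target is the doubly average
treatment effect (DATE) $\tau^*=\xi^\top\bar{\btau}$. Departures from the TWFE
model with a constant effect are recorded by
\[
  m_i=J(\mu_i-\bar\mu),\qquad \nu_i=\btau_i-\tau^*\one_T .
\]
We let $n\to\infty$ with $T\ge2$, $\xi$, and $\Pi$ fixed.

\subsection{Reshaped IPW estimator}

The analyst has estimates $(\hat\pi_i,\hat m_i,\hat\nu_i)$ of
$(\pi_i,m_i,\nu_i)$. The function $\hat\pi_i$ takes values in $[0,1]$, and the
$\hat\nu_i$ are centered in the same way as the $\nu_i$:
\begin{equation}\label{eq:center}
  \sum_{i=1}^n\xi^\top\hat\nu_i=0 .
\end{equation}
AILL's estimates satisfy \eqref{eq:center} by construction. The RIPW estimator
$\hat\tau$ is the value of $\tau$ in any solution of \eqref{eq:ripw} with
\[
  \tY_i=Y_i-\hat m_i-\diag(W_i)\hat\nu_i .
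\]
Let $\S$ be the support of $\Pi$. If $W_i\notin\S$, then $\Theta_i$ and every
term it multiplies are read as zero. The errors of the two models are
\begin{align*}
  \Delta_\pi^2&=\avg\sum_{w}\pi_i(w)\bigl(\hat\pi_i(w)-\pi_i(w)\bigr)^2,\\
  \Delta_y^2&=\avg\bigl(\|\hat m_i-m_i\|^2+\|\hat\nu_i-\nu_i\|^2\bigr).
\end{align*}
AILL state their bound in terms of $\delta_\pi=(\E\Delta_\pi^2)^{1/2}$ and
$\delta_y=(\E\Delta_y^2)^{1/2}$. By Markov's inequality,
$\Delta_\pi\Delta_y$ can be replaced by $\delta_\pi\delta_y$ in every
$\OP$ bound below.

\subsection{Technical assumptions}

Let $\rho_{ij}$ be the maximal correlation of $Z_i$ and $Z_j$, that is, the
supremum of the correlation between square-integrable functions of the two, and
let $\rho_i=\sum_j\rho_{ij}$.

\begin{assumption}[Mean ignorability]\label{as:ign}
For every $i$, $\E[(Y_i(1),Y_i(0))\mid W_i]=\E[(Y_i(1),Y_i(0))]$.
\end{assumption}

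\begin{assumption}[Overlap]\label{as:overlap}
We have $|\S|\ge2$ and $\S\ne\{\zero_T,\one_T\}$. For a constant $c>0$, almost
surely $\pi_i(w)\ge c$ and $\hat\pi_i(w)\ge c$ for all $i$ and all $w\in\S$.
\end{assumption}

\begin{assumption}[Moments and dependence]\label{as:mom}
With $M_i=1+\E\|\tY_i\|^2$ and some $q\in(0,1]$,
\[
  \avg M_i=O(1),\qquad \frac1{n^2}\sum_{i=1}^n\rho_iM_i=O(n^{-q}).
\]
\end{assumption}

These conditions follow from AILL's most general ones, their Assumptions
A.1--A.3. The only difference is that their version of $M_i$ contains the second
moments of both adjusted potential outcomes, and so is at least as large as
ours. Their main text treats the special case in which $\max_iM_i=O(1)$.

\subsection{DATE equation and double robustness}

Define
\begin{gather*}
  g(w)=J(w-\E_\Pi[W]),\qquad v=\E_\Pi\|g(W)\|^2,\\
  h=\E_\Pi\bigl[(\diag(W)-\xi W^\top)g(W)\bigr].
\end{gather*}
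The condition $h=0$ is AILL's DATE equation. Assumption \ref{as:overlap} makes
the constant $v$ positive, because the only distinct binary vectors with the
same image under $J$ are $\zero_T$ and $\one_T$.

\begin{theorem}\label{thm:main}
Let the estimates $\{(\hat\pi_i,\hat m_i,\hat\nu_i)\}_{i\le n}$ be independent
of $\{Z_i\}_{i\le n}$. Under Assumptions \ref{as:ign}--\ref{as:mom},
\begin{equation}\label{eq:main}
  \hat\tau-\tau^*=\frac{h^\top b}{v}
  +\OP\bigl(\Delta_\pi\Delta_y+n^{-q/2}\bigr),
  \qquad\text{where } b=\avg(\nu_i-\hat\nu_i).
\end{equation}
\end{theorem}

Both parts of AILL's result are special cases. First, suppose that the
assignment mechanism is known and does not depend on the potential outcomes, so
that Assumption \ref{as:ign} holds. Take $\hat\pi_i=\pi_i$ and
$\hat m_i=\hat\nu_i=0$. Then $\Delta_\pi=0$, and $h^\top b=h^\top\bar\nu$ is the
quantity that AILL call $\mathrm{Bias}_\tau(\xi)$. Hence
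\[
  \hat\tau-\tau^*=\mathrm{Bias}_\tau(\xi)/v+\OP(n^{-q/2}).
\]
This implies their Theorem 2.1, whose conclusion is
$\hat\tau-\tau^*=\OP(\mathrm{Bias}_\tau(\xi))+o_\P(1)$.

Second, suppose that $\Pi$ solves the DATE equation. Then
\begin{equation}\label{eq:dr}
  \hat\tau-\tau^*=\OP\bigl(\delta_\pi\delta_y+n^{-q/2}\bigr),
\end{equation}
so $\hat\tau$ is consistent whenever $\delta_\pi\delta_y\to0$. This is their
Theorem 3.1. Its version conditional on the estimates is the case of
deterministic estimates, which Theorem \ref{thm:main} includes.

\begin{remark}
The display in AILL's Theorem 3.1 omits the term $n^{-q/2}$ and leaves the DATE
equation implicit. What their Theorems A.2 and A.3 prove is \eqref{eq:dr}, and
the extra term cannot be dropped. For example, let $T=2$, $\xi=(0,1)^\top$, and
$\hat\pi_i=\pi_i=\Pi$ be uniform on $\{(0,0),(0,1)\}$. Take independent units,
no adjustment, and $Y_i(1)=Y_i(0)\sim N(0,I_2)$ independent of $W_i$. Then $h=0$
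and $\delta_\pi=0$, while $\hat\tau-\tau^*$ is a difference of two Gaussian
sample means, of exact order $n^{-1/2}$.
\end{remark}

\subsection{RIPW estimators as projections}\label{subsec:proj}

We derive Theorem \ref{thm:main} from a general fact about weighted least
squares. Give the functions from $\S$ to $\R^T$ the inner product
$\ip{f}{f'}=\E_\Pi[f(W)^\top f'(W)]$, with norm $\np{\cdot}$. Let $\E_0$ denote
expectation conditional on the estimates, and define the mean response of unit
$i$ as
\[
  u_i(w)=\E_0[J\tY_i\mid W_i=w],\qquad w\in\S .
\]
For a linear space $\F$ of such functions, consider the sample regression and
the ideal regression,
\begin{equation}\label{eq:two}
  \min_{f\in\F}\ \avg\Theta_i\|J\tY_i-f(W_i)\|^2
  \qquad\text{and}\qquad
  R^2=\min_{f\in\F}\ \avg\np{u_i-f}^2 .
\end{equation}
Let $\hat f$ be any solution of the first problem. The solution $f^\circ$ of the
second is the orthogonal projection of $\bar u$ onto $\F$.

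\begin{proposition}\label{prop:proj}
Let the estimates be independent of the data. Under Assumptions
\ref{as:overlap} and \ref{as:mom},
\[
  \np{\hat f-f^\circ}=\OP\bigl(\Delta_\pi R+n^{-q/2}\bigr).
\]
\end{proposition}

In words, wrong weights matter only to the extent that the ideal regression
leaves residuals. For the TWFE specification, it remains to observe that
$R\le\sqrt2\,\Delta_y$ and that the treatment coefficient of $f^\circ$ is
$\tau^*+h^\top b/v$.

\subsection{Discussion}

The original proof rests on seven auxiliary results, AILL's Lemmas A.1--A.4 and
Theorems A.1--A.3. We keep the covariance inequality behind their Lemma A.1,
which expresses the dependence assumption, and apply it once in place of the
separate moment bounds of their Lemma A.2. The other five results are avoided,
for two reasons.

First, we never solve the normal equations. This removes the closed form
(Theorem A.1), the analysis of its denominator (Lemma A.3), and the
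linearization (Theorem A.2). Their place is taken by the one-line inequality
\eqref{eq:key}, whose right side involves only sample averages, with no products
of them.

Second, we center at the ideal fit $f^\circ$. AILL first verify that a bilinear
bias expression vanishes when either model is exact (Lemma A.4), and then
perturb each of its factors (Theorem A.3). After centering at $f^\circ$, the bias
is the last term of \eqref{eq:split}, which is a product from the start. The
DATE equation plays no part in the probabilistic argument. It serves only to
identify one coefficient of $f^\circ$.

\section{Further Consequences of the Projection Argument}\label{sec:ext}

The proofs for this section are in Appendix \ref{app:ext}.

\subsection{Asymptotic linear expansion}

Let $x_i=JW_i$ and $y_i=J(\tY_i-\tau^*W_i)$. Multiplying out shows that AILL's
normalizing factor and influence terms can be written as
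\[
  \D=\frac1{2n^2}\sum_{i,j=1}^n\Theta_i\Theta_j\|x_i-x_j\|^2,
  \qquad \V_i=\Theta_i\,Q(x_i,y_i),
\]
where $Q(x,y)=n^{-1}\sum_j\E[\Theta_j(x-x_j)^\top(y-y_j)]$.

\begin{theorem}\label{thm:linear}
Let the estimates be deterministic and let $h=0$. Under Assumptions
\ref{as:ign}--\ref{as:mom},
\[
  \D\,(\hat\tau-\tau^*)=\avg(\V_i-\E\V_i)
  +\OP\bigl(\Delta_\pi\Delta_y+n^{-q}\bigr).
\]
\end{theorem}

This is the expansion of AILL's Theorems 2.2 and 3.2, with the remainder that
their appendix establishes. Their confidence intervals also require a central
limit theorem and a variance estimator, which we do not revisit.

\subsection{Cross-fitted model estimates}

Suppose that the units are divided in advance into a bounded number of folds,
and that the estimates for the units of each fold are functions of the data
outside that fold. Condition \eqref{eq:center} can be enforced by centering
within folds.

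\begin{theorem}\label{thm:cf}
Let $Z_1,\dots,Z_n$ be independent and let the estimates be cross-fitted in this
way. Under Assumptions \ref{as:ign}--\ref{as:mom}, the conclusion
\eqref{eq:main} holds with $q=1$.
\end{theorem}

For $h=0$, this implies part (i) of AILL's Theorem B.1. It does not require the
estimates to approach deterministic limits (their Assumption B.1), and it uses
only second moments.

\subsection{Event study specifications}

Let $L(w)$ be the $T\times(p+1)$ matrix whose columns are $w$ and its first $p$
lags, padded with zeros. Let $Z_i$ now consist of $W_i$ and all potential
outcomes of unit $i$. Under ignorability, the dynamic model in AILL's Section 4
implies that
\begin{equation}\label{eq:dyn}
  \E[Y_i\mid W_i=w]=\mu_i+L(w)\btau_i,\qquad w\in\S,
\end{equation}
where $\btau_i\in\R^{p+1}$ collects the current and lagged effects. Keep
$m_i=J(\mu_i-\bar\mu)$, redefine $\nu_i=\btau_i-\bar{\btau}$, replace
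\eqref{eq:center} by $\sum_i\hat\nu_i=0$, and put
$\tY_i=Y_i-\hat m_i-L(W_i)\hat\nu_i$. Let $\hat{\btau}$ solve \eqref{eq:ripw}
with $\tau W_{it}$ replaced by the $t$-th entry of $L(W_i)\btau$.

\begin{theorem}\label{thm:dyn}
Let the estimates be independent of the data, and let
\[
  \Sigma=\E_\Pi\bigl[(L(W)-\E_\Pi L)^\top J\,(L(W)-\E_\Pi L)\bigr]
\]
be positive definite. Under \eqref{eq:dyn} and Assumptions \ref{as:overlap} and
\ref{as:mom},
\[
  \|\hat{\btau}-\bar{\btau}\|=\OP\bigl(\Delta_\pi\Delta_y+n^{-q/2}\bigr).
\]
\end{theorem}

With known propensity scores and no adjustment, this gives AILL's Theorem 4.1.
The general case is the event-study analog of their Theorem 3.1.

\section{Conclusion}

The RIPW estimator is a coefficient of an estimated projection, and each of its
ingredients has a separate role. The reshaped distribution determines the
projection, the outcome model makes its residuals small, and the assignment
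model determines how accurately these residuals are averaged. Separating the
three roles gives a short proof of double robustness that carries over to
cross-fitting and to lagged treatments.

\appendix

\section{Proof of the Main Theorem}\label{app:main}

\subsection{Proof of Proposition \ref{prop:proj}}\label{subapp:proj}

For $w\in\S$, let $r_i(w)=\pi_i(w)/\hat\pi_i(w)$ and define the inverse
propensity weighted means
\[
  K(w)=\avg\frac{I(W_i=w)}{\hat\pi_i(w)},\qquad
  H(w)=\avg\frac{I(W_i=w)}{\hat\pi_i(w)}\,J\tY_i .
\]
Products of functions of $w$ are taken pointwise. Thus $\E_0K=\bar r$ and
$\E_0H=n^{-1}\sum_ir_iu_i$.

\medskip\noindent\textbf{Step 1: a non-stochastic bound.}
The normal equations of the two problems in \eqref{eq:two} say that
$H-K\hat f$ and $\bar u-f^\circ$ are orthogonal to $\F$. Put
$d=\hat f-f^\circ$ and $B=(H-Kf^\circ)-(\bar u-f^\circ)$. Subtracting gives
\begin{equation}\label{eq:normal}
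  \ip{f}{Kd}=\ip{f}{B}\qquad\text{for all } f\in\F .
\end{equation}
Taking $f=d$, we obtain
\begin{equation}\label{eq:key}
  \bigl(\min_{\S}K\bigr)\np{d}^2\le\ip{d}{Kd}=\ip{d}{B}\le\np{d}\,\np{B}.
\end{equation}
It remains to bound $K$ from below and to bound the three terms of
\begin{equation}\label{eq:split}
  B=(H-\E_0H)-(K-\E_0K)f^\circ+\avg(r_i-1)(u_i-f^\circ).
\end{equation}

\medskip\noindent\textbf{Step 2: noise.}
Each coordinate of $K(w)$ or $H(w)$ is an average $\bar\phi$ in which
$\E\phi_i^2\le M_i/c^2$ and, given the estimates, $\phi_i$ is a function of
$Z_i$. Conditioning on the estimates does not change the law of the data, so the
conditional covariance of $\phi_i$ and $\phi_j$ is at most
$\rho_{ij}(\E_0\phi_i^2+\E_0\phi_j^2)/2$. Summing over $i,j$ and taking
expectations gives
$\E(\bar\phi-\E_0\bar\phi)^2\le(cn)^{-2}\sum_i\rho_iM_i=O(n^{-q})$. Since $\S$
is finite,
\begin{equation}\label{eq:noise}
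  \max_{\S}|K-\E_0K|+\np{H-\E_0H}=\OP(n^{-q/2}).
\end{equation}
As $r_i\ge c$, it follows that $\min_\S K\ge c/2$ with probability tending to
one. Jensen's inequality and $\pi_i(w)\ge c$ give $\E\|u_i(w)\|^2\le M_i/c$, so
$\np{f^\circ}\le\np{\bar u}=\OP(1)$. Hence the first two terms of
\eqref{eq:split} are $\OP(n^{-q/2})$.

\medskip\noindent\textbf{Step 3: bias.}
By overlap, $(r_i-1)^2\le c^{-3}\pi_i(\hat\pi_i-\pi_i)^2$ on $\S$. By the
Cauchy--Schwarz inequality, the norm of the last term of \eqref{eq:split} is
therefore at most
\begin{equation}\label{eq:bias}
  \avg\bigl(\max_{\S}|r_i-1|\bigr)\np{u_i-f^\circ}\le c^{-3/2}\Delta_\pi R .
\end{equation}
Inserting these bounds in \eqref{eq:key} proves the proposition. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{subapp:thm}

Take $\F=\{w\mapsto J(\lambda+\tau w):\lambda\in\R^T,\ \tau\in\R\}$, which
contains $g$. Since $\Theta_i$ does not depend on $t$, minimizing
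\eqref{eq:ripw} over $\alpha_i$ applies $J$ to the residual vector of unit $i$.
What is left is the first problem in \eqref{eq:two}. Because $\E_\Pi g=0$ and
$Jg=g$, an element $f\in\F$ with coefficient $\tau$ has $\ip{g}{f}=v\tau$. In
particular, $\ip{g}{\hat f}=v\hat\tau$.

Let $f^*(w)=J(\bar\mu+\tau^*w)$. By Assumption \ref{as:ign},
\begin{equation}\label{eq:u}
  u_i(w)=f^*(w)+J\bigl\{m_i-\hat m_i+\diag(w)(\nu_i-\hat\nu_i)\bigr\}.
\end{equation}
Using $f^*\in\F$ as a competitor in the ideal regression shows that
$R^2\le2\Delta_y^2$. Averaging \eqref{eq:u} over $i$ shows that
\begin{equation}\label{eq:slope}
  \ip{g}{f^\circ}=\ip{g}{\bar u}
  =v\tau^*+\E_\Pi\bigl[g(W)^\top\diag(W)\bigr]b=v\tau^*+h^\top b,
\end{equation}
where the last equality holds because $\xi^\top b=0$ by \eqref{eq:center}.
Therefore
\[
  v(\hat\tau-\tau^*)-h^\top b=\ip{g}{\hat f-f^\circ}
  =\OP\bigl(\Delta_\pi\Delta_y+n^{-q/2}\bigr)
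\]
by Proposition \ref{prop:proj}. \qed

\section{Proofs of the Further Results}\label{app:ext}

\subsection{Proof of Theorem \ref{thm:linear}}

We keep the notation of Appendix \ref{app:main} and write
$\beta=\Delta_\pi\Delta_y$. Now $f^\circ$ is deterministic, its coefficient is
$\tau^*$ by \eqref{eq:slope}, and $\np{\E B}=O(\beta)$ by \eqref{eq:split} and
\eqref{eq:bias}. Let $k=\E K$, so that $c\le k\le1/c$, and define the bounded
quantities
\[
  \theta=\E_\Pi k,\qquad g_k=g-\E_\Pi[kg]/\theta,\qquad v_k=\ip{g_k}{kg_k}.
\]
Then $g_k\in\F$ and $\E_\Pi[kg_k]=0$. Since $d-(\hat\tau-\tau^*)g_k$ is a
constant function, $\ip{g_k}{kd}=v_k(\hat\tau-\tau^*)$. Put
$e_i=J\tY_i-f^\circ(W_i)$ and $\psi_i=\Theta_ig_k(W_i)^\top e_i$, so that
$\ip{g_k}{B-\E B}=\bar\psi-\E\bar\psi$. Taking $f=g_k$ in \eqref{eq:normal}, and
using \eqref{eq:noise} and $\np{d}=\OP(\beta+n^{-q/2})$, gives
\begin{equation}\label{eq:lin}
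  v_k(\hat\tau-\tau^*)=\ip{g_k}{B}-\ip{g_k}{(K-k)d}
  =\bar\psi-\E\bar\psi+\OP(\beta+n^{-q}).
\end{equation}

It remains to express this in terms of $\D$ and $\V_i$. Grouping units by path
and using \eqref{eq:noise},
\[
  \D=\frac12\sum_{w,w'\in\S}\Pi(w)\Pi(w')K(w)K(w')\|g_k(w)-g_k(w')\|^2
  =\theta v_k+\OP(n^{-q/2}).
\]
The pair $(g_k(W_i),e_i)$ differs from $(x_i,y_i)$ by a deterministic shift
common to all units, so it can be used in place of $(x_i,y_i)$ throughout the
definition of $\V_i$. We have $n^{-1}\sum_j\E\Theta_j=\theta$,
$\sum_j\E[\Theta_jg_k(W_j)]=0$, and
$n^{-1}\sum_j\E[\Theta_jf(W_j)^\top e_j]=\ip{f}{\E B}$ for deterministic
$f\in\F$. Multiplying out therefore gives
\[
  \V_i=\theta\psi_i+\Theta_i\,\ell(W_i),\qquad
  \ell(w)=\ip{g_k(\cdot)-g_k(w)}{\E B}=O(\beta).
\]
Since $\Theta_i\le1/c$ and $\hat\tau-\tau^*=\OP(\beta+n^{-q/2})$, multiplying
\eqref{eq:lin} by $\theta$ proves the theorem. \qed

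\subsection{Proof of Theorem \ref{thm:cf}}

Define $u_i$ by \eqref{eq:u}, and read $\E_0K$ and $\E_0H$ in Appendix
\ref{app:main} as abbreviations for $\bar r$ and $n^{-1}\sum_ir_iu_i$. Only
\eqref{eq:noise} and the bound $\E\|u_i(w)\|^2\le M_i/c$ need a new
justification. As usual for cross-fitting \citep{dml}, fix a fold and condition
on the data outside it. The estimates for this fold become constants, and its
units keep their joint law. Jensen's inequality then bounds $\E\|u_i(w)\|^2$ as
before. Moreover, the summands of $K-\E_0K$ and $H-\E_0H$ that belong to the fold
are conditionally independent and centered. Their contribution to any coordinate
thus has second moment at most $(cn)^{-2}\sum_iM_i=O(1/n)$. Adding over the
bounded number of folds gives \eqref{eq:noise} with $q=1$. \qed

\subsection{Proof of Theorem \ref{thm:dyn}}

Take $\F=\{w\mapsto J(\lambda+L(w)\btau):\lambda\in\R^T,\ \btau\in\R^{p+1}\}$.
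As in Appendix \ref{subapp:thm}, $\hat{\btau}$ is the coefficient of $\hat f$. By
\eqref{eq:dyn},
\[
  u_i(w)=J(\bar\mu+L(w)\bar{\btau})
  +J\bigl\{m_i-\hat m_i+L(w)(\nu_i-\hat\nu_i)\bigr\}.
\]
Hence $R\le C\Delta_y$ for a constant $C$ that depends only on $T$ and $p$.
Since $\sum_i(\nu_i-\hat\nu_i)=0$, the function $\bar u$ lies in $\F$ and has
coefficient $\bar{\btau}$, so $f^\circ=\bar u$. Subtracting its $\Pi$-mean from
$\hat f-f^\circ$ can only decrease the norm, and so
\[
  (\hat{\btau}-\bar{\btau})^\top\Sigma\,(\hat{\btau}-\bar{\btau})
  \le\np{\hat f-f^\circ}^2 .
\]
Proposition \ref{prop:proj} completes the proof. \qed

\end{document}
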